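# On the convergence of the stochastic projective Landweber–Kaczmarz method: a short proof under a stepsize condition, and a counterexample without it

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Rabelo, Saporito and Leitão (2022 *Inverse Problems* **38** 025003) asserts that the stochastic projective Landweber–Kaczmarz method converges in mean square for consistent systems of bounded linear operator equations in Hilbert spaces. We show that the theorem is false in this generality, so it has no proof at full strength. The counterexample has twelve equations, exact data, relaxation parameter one and any prescribed positive sampling probabilities. We also give a short proof of a corrected theorem. Under the original assumptions, the iterates converge weakly, almost surely. They converge in norm, almost surely and in mean square, if the stepsizes satisfy a growth condition. This condition holds when the stepsizes are truncated, and when all operators have closed range, in particular for finite dimensional data spaces.

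Keywords: ill-posed problems, Landweber–Kaczmarz method, stochastic method, strong convergence, products of projections

## 1. Introduction

Kaczmarz's method [6] solves a linear system by projecting onto the solution set of one equation at a time. For operator equations these projections are expensive. The projective Landweber–Kaczmarz (PLWK) method of Leitão and Svaiter [9] replaces them by projections onto separating half spaces. Rabelo, Saporito and Leitão [13] combined this step with independent random sampling of the equations, as in [14]. This article concerns the convergence of the resulting sPLWK method.

### 1.1. The problem under consideration

Let $X,Y$ be real Hilbert spaces and let $A_i:X\to Y$ be bounded linear operators. We consider the system

$$A_ix=y_i,\qquad i=0,\dots,N-1,\tag{1}$$

with exact data, and write $\mathbf A=(A_0,\dots,A_{N-1}):X\to Y^N$. The solution closest to the initial guess $x_0$ is denoted by $x^\dagger$. The main result of [13], theorem 3.6 there, states that the sPLWK iterates satisfy

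$$\mathbb E\big[\|x_k-x^\dagger\|^2\big]\to0\tag{2}$$

under the assumptions recalled in section 2.1.

### 1.2. Starting point: known convergence results

For the cyclic PLWK method, [9] proves weak convergence, and obtains strong convergence after truncating the stepsizes. The proof of (2) in [13] adapts the Cauchy sequence argument of Hanke, Neubauer and Scherzer [2] without truncation. It has a gap, which we locate in remark 3.4.

The closest correct result known to us is that of Jin, Lu and Zhang [4, theorem 3.2]. It gives (2) for truncated stepsizes, in the wider setting of mirror descent in Banach spaces. Its proof selects indices at which the mean residual is a running minimum, shows that the corresponding iterates form a Cauchy sequence, and identifies the limit. Gu and Jin [1, theorem 3.6] make such a selection along sample paths for a heavy ball method, again with capped stepsizes.

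Our convergence proof uses a different classical device. The error is paired with the sum of all earlier steps, and square summability makes this pairing small along a subsequence. Arguments of this kind appear in Jones [5] for projection pursuit and in Sakai [15] for products of projections; see also [10] for randomly chosen projections.

On the negative side, products of finitely many orthogonal projections can diverge in norm when their order is chosen adversarially. Building on Hundal's example [3], this was shown by Paszkiewicz [12], Kopecká and Müller [7], and Kopecká and Paszkiewicz [8].

### 1.3. Main goals

Our first goal is a short proof of (2) under a growth condition on the stepsizes that is weaker than boundedness (theorem 3.2). After the usual gain estimate, the proof consists of one inequality. It needs no Cauchy sequence, no running minima and no separate identification of a strong limit.

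Our second goal is to show that an additional hypothesis is unavoidable: theorem 3.6 of [13] is false as stated (theorem 4.5). Unbounded adaptive stepsizes can make independently sampled equations imitate an adversarial order. We know of no earlier counterexample. The construction uses one lemma from [8]; all other proofs are self-contained.

### 1.4. Outline of the article

Section 2 recalls the assumptions and the method. Section 3 proves the corrected theorem. Section 4 constructs the counterexample, and section 5 draws conclusions.

## 2. The stochastic PLWK method

### 2.1. Main assumptions

The hypotheses of [13, theorem 3.6], with their original labels, are as follows.

**(A1)** System (1) is solvable.

**(A2)** Each $A_i$ is linear and bounded, and has no continuous left inverse.

**(A3)** For some $a>0$, the relaxation parameters satisfy $a\le\theta_k\le2-a$ for all $k$.

**(A6)** The indices $I_0,I_1,\dots$ are independent and identically distributed, with $p_i:=\mathbb P(I_k=i)\in(0,1)$ for $i=0,\dots,N-1$.

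Section 3 uses only linearity and boundedness from (A2). We fix $C>0$ with $\|A_i\|\le C$ for all $i$.

### 2.2. Description of the method

Put $e_k:=x_k-x^\dagger$ and $r_k:=A_{I_k}x_k-y_{I_k}=A_{I_k}e_k$. Given $\lambda_{\max}\in(0,\infty]$, the iteration is

$$x_{k+1}=x_k-t_kA_{I_k}^*r_k,\qquad t_k:=\theta_k\lambda_k,\tag{3a}$$

$$\lambda_k:=\min\left\{\frac{\|r_k\|^2}{\|A_{I_k}^*r_k\|^2},\ \lambda_{\max}\right\}\ \text{ if }r_k\ne0,\qquad\lambda_k:=0\ \text{ otherwise}.\tag{3b}$$

The quotient is well defined because $\langle A_{I_k}^*r_k,e_k\rangle=\|r_k\|^2$. The **sPLWK method** of [13] is the case $\lambda_{\max}=\infty$. For finite $\lambda_{\max}$ we speak of the **truncated method**.

## 3. Convergence for exact data

We begin with the standard gain estimate.

**Lemma 3.1.** *Let (A1), (A2), (A3) and (A6) hold, and let $(x_k)$ be generated by (3). Then $\|e_k\|$ is nonincreasing and*

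$$\sum_kt_k\|r_k\|^2\le a^{-1}\|e_0\|^2,\qquad\sum_k\|\mathbf Ae_k\|^2<\infty\quad\text{almost surely}.\tag{4}$$

**Proof.** By (3),

$$\|e_k\|^2-\|e_{k+1}\|^2=2t_k\|r_k\|^2-t_k^2\|A_{I_k}^*r_k\|^2\ge(2-\theta_k)\,t_k\|r_k\|^2 .$$

This gives monotonicity and the first bound. Since $t_k\ge a\min\{C^{-2},\lambda_{\max}\}$ whenever $r_k\neq0$, it follows that $\sum_k\mathbb E\|r_k\|^2<\infty$. As $I_k$ is independent of $e_k$, we have $\mathbb E\|r_k\|^2\ge(\min_ip_i)\,\mathbb E\|\mathbf Ae_k\|^2$. Hence the second series in (4) has finite expectation. □

**Theorem 3.2 (Convergence).** *Let (A1), (A2), (A3) and (A6) hold, let $(x_k)$ be generated by (3), and put $S_n:=1+\sum_{k<n}t_k$.*

*(a) Almost surely, $x_k$ converges weakly to $x^\dagger$.*

*(b) If, in addition,*

$$\sum_n S_n^{-1}=\infty\quad\text{almost surely},\tag{5}$$

*then $x_k\to x^\dagger$ in norm, almost surely and in mean square.*

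**Proof.** Fix a realization for which (4) holds.

(a) By the definition of $x^\dagger$ and by (3a), the bounded sequence $(e_n)$ lies in $\mathcal N(\mathbf A)^\perp=\overline{\mathcal R(\mathbf A^*)}$. Moreover, $\langle e_n,\mathbf A^*v\rangle=\langle\mathbf Ae_n,v\rangle\to0$ for every $v$. Thus $e_n\rightharpoonup0$.

(b) Pair $e_n=e_0-\sum_{k<n}t_kA_{I_k}^*r_k$ with $e_n$. The Cauchy–Schwarz inequality and (4) give

$$\|e_n\|^2\le\langle e_0,e_n\rangle+\|\mathbf Ae_n\|\sum_{k<n}t_k\|r_k\|\le\langle e_0,e_n\rangle+\frac{\|e_0\|}{\sqrt a}\,\big(S_n\|\mathbf Ae_n\|^2\big)^{1/2}.\tag{6}$$

The first term on the right tends to zero by (a). The second has lower limit zero, since otherwise (5) would force $\sum_n\|\mathbf Ae_n\|^2=\infty$. Being monotone, $\|e_n\|$ therefore tends to zero. Since $\|e_n\|\le\|e_0\|$, dominated convergence yields (2). □

**Corollary 3.3.** *Under (A1), (A2), (A3) and (A6), the iterates converge in norm to $x^\dagger$, almost surely and in mean square, in each of the following cases:*

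*(a) the method is truncated;*

*(b) every $A_i$ has closed range, for example because $X$ or $Y$ is finite dimensional.*

**Proof.** In case (b), $A_i^*$ is bounded below on $\mathcal R(A_i)$, and $r_k\in\mathcal R(A_{I_k})$. So in both cases $(\lambda_k)$ is bounded. Then $S_n=O(n)$, and (5) holds. □

Both numerical examples in [13] have $Y=\mathbb R$, so their operators fall under case (b).

**Remark 3.4 (The gap in the original proof).** In [13, equation (14)], the Cauchy–Schwarz inequality produces the quantity $\mathbb E[\lambda_j\|A_{I_j}e_n\|^2]$ with $j<n$. It is then treated as $\mathbb E[\lambda_n\|A_{I_n}e_n\|^2]$, the quantity minimized in [13, equation (13)]. The notation $\lambda_I$ used there does not distinguish the two. The change of equation index can be repaired by passing to $\|\mathbf Ae_n\|$, as in [4] and in (6). The next section shows that the change of stepsize cannot be repaired.

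## 4. Failure of strong convergence

In this section $N=12$, $\theta_k=1$, $\lambda_{\max}=\infty$ and $y_i=0$. We fix probabilities as in (A6) and a number $\varepsilon\in(0,1)$, and put $\varepsilon_j:=2^{-j}\varepsilon/10$ for $j\ge1$.

We construct self-adjoint operators $0\le B_i\le\mathrm{Id}$ on $X=Y$ and take $A_i:=B_i^{1/2}$. Iteration (3) becomes

$$x_{k+1}=x_k-\lambda_kB_{I_k}x_k,\qquad\lambda_k=\frac{\langle B_{I_k}x_k,x_k\rangle}{\|B_{I_k}x_k\|^2},\tag{7}$$

with $\lambda_k=0$ if $B_{I_k}x_k=0$. It satisfies

$$\|x_k\|^2-\|x_{k+1}\|^2=\lambda_k\langle B_{I_k}x_k,x_k\rangle.\tag{8}$$

If $B_{I_k}$ is an orthogonal projection, then $x_{k+1}=(\mathrm{Id}-B_{I_k})x_k$.

The operators $B_0,\dots,B_5$ will carry a divergent product of projections, scaled by very small weights. Such an operator has a noticeable effect only when its stepsize is very large. Auxiliary components of the iterate prevent large steps, except for the operator whose turn it is. Two projections $B_6,B_7$ switch these components on after a prescribed delay. Four projections $B_8,\dots,B_{11}$ erase components that are no longer needed.

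### 4.1. Two facts on products of projections

The first fact is contained in [8, lemma 2.3].

**Lemma 4.1 (Kopecká–Paszkiewicz).** *Let $u,v$ be orthonormal vectors in a separable infinite dimensional Hilbert space, and let $\eta>0$. There are three orthogonal projections, and a finite product $\Psi$ with factors among them, such that $\|\Psi u-v\|<\eta$.*

The second fact uses the phase acquired under a cycle of projections onto complex lines, known from Pancharatnam [11]. Identify $\mathbb R^4$ with $\mathbb C^2$ and let $b:=(1,0)$.

**Lemma 4.2.** *For each $\eta>0$ there are orthogonal projections $\Pi_0^\eta,\dots,\Pi_3^\eta$ on $\mathbb R^4$ such that $\|\Pi^\eta_sb-b\|\le\eta$ for all $s$, and some finite product of them is zero.*

**Proof.** Choose $n\ge2$ with $\rho:=\sqrt{\tan(\pi/(2n))}\le\eta$. Let $\Pi_0$ project onto the real line $\mathbb Rb$. Let $\Pi_1,\Pi_2,\Pi_3$ project onto the complex lines spanned by $(1,\rho)$, $(1,\mathrm i\rho)$ and $b$, respectively. All four lines are within distance $\rho$ of $b$.

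The map $U:=\Pi_3\Pi_2\Pi_1$ is complex linear, and

$$Ub=\frac{1-\mathrm i\rho^2}{(1+\rho^2)^2}\,b .$$

This factor has argument $-\pi/(2n)$. Hence $U^nb\in\mathrm i\mathbb Rb$, and $\Pi_0U^n\Pi_0=0$. □

### 4.2. Construction of the system

**The product to be imitated.** Let $V=\bigoplus_{m\ge1}V_m$, where each $V_m$ is separable and infinite dimensional. Choose unit vectors $u_m\in V_m$. Apply lemma 4.1 in $V_m\oplus V_{m+1}$ and pass to complementary projections. This gives orthogonal projections $P_{m,0},P_{m,1},P_{m,2}$ on $V$, with ranges in $V_m\oplus V_{m+1}$, and a nonempty product $\Psi_m$ of factors $\mathrm{Id}-P_{m,\alpha}$ such that

$$\|\Psi_mu_{m+1}-u_m\|<\varepsilon_m .$$

List the factors of $\Psi_1$ from left to right, then those of $\Psi_2$, and so on. Write the $j$th entry as $\mathrm{Id}-P_j$, with $P_j=P_{m(j),\alpha(j)}$. Let $J_m$ be the last $j$ with $m(j)=m$. Put $g_0:=u_1$ and, for $j\ge1$ and $m=m(j)$,

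$$g_j:=(\mathrm{Id}-P_{j+1})\cdots(\mathrm{Id}-P_{J_m})u_{m+1},\qquad h_j:=P_jg_j,\qquad f_j:=g_j-h_j .$$

In particular, $g_{J_m}=u_{m+1}$. The vectors $f_j,g_j,h_j$ lie in the unit ball of $V_m\oplus V_{m+1}$. We have $f_j=g_{j-1}$ unless $j$ indexes the first factor of $\Psi_m$, in which case $f_j-g_{j-1}=\Psi_mu_{m+1}-u_m$. Therefore

$$\sum_{j\ge1}\|f_j-g_{j-1}\|\le\varepsilon/10.\tag{9}$$

For weights $1\ge c_0\ge c_1\ge\dots>0$, to be chosen below, define

$$D_{3s+\alpha}:=\sum_{m\ge1,\ m\equiv s\ (\mathrm{mod}\ 2)}c_mP_{m,\alpha},\qquad s=0,1,\quad\alpha=0,1,2.$$

The projections in each sum have mutually orthogonal ranges. Let $i(j):=3\,(m(j)\bmod2)+\alpha(j)$, the index of the sum containing $P_j$. Since $P_jf_j=0$, and $P_{m,\alpha}f_j=0$ whenever $|m-m(j)|\ge2$, we get

$$D_{i(j)}f_j=0,\qquad\|D_if_j\|\le c_{m(j)-1},\quad i=0,\dots,5.\tag{10}$$

**The delay.** Let $\delta_0,\delta_1,\dots$ be the standard basis of $\ell^2$. For $s=0,1$, let $Q_s$ be the orthogonal projection that replaces entries $n$ and $n+1$ by their mean, for every $n\ge0$ with $n\equiv s\pmod2$. Suppose a vector is supported in $\{0,\dots,F\}$. Its image under $Q_s$ is then supported in $\{0,\dots,F+1\}$ if $s\equiv F\pmod 2$, and in $\{0,\dots,F\}$ otherwise.

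Accordingly, define $F_0:=0$ and

$$F_{k+1}:=\begin{cases}F_k+1,&I_k=6+(F_k\bmod2),\\F_k,&\text{otherwise},\end{cases}\qquad\tau_n:=\min\{k:F_k=n\}.$$

The times $0=\tau_0<\tau_1<\cdots$ are almost surely finite and depend only on $(I_k)$.

Let $Z_1,Z_2,\dots$ be copies of $L^2((0,1);\ell^2)$. On each copy, $Q_s$ acts pointwise, and we define

$$(G_nz)(\mu):=\mu\,\langle z(\mu),\delta_n\rangle\,\delta_n,\qquad\mu\in(0,1).$$

**The operators.** Put

$$H:=V\oplus\bigoplus_{j\ge1}Z_j,\qquad X:=H\otimes\mathbb R^4,$$

and write $\hat h:=h\otimes b$ for $h\in H$. We also group the summands as $H=\bigoplus_jH_j$, where $H_j:=Z_j\oplus V_m$ if $j=J_m$ for some $m$, and $H_j:=Z_j$ otherwise. Thus $V_m\subset\bigoplus_{l<j}H_l$ if $m<m(j)$, and $V_m\subset\bigoplus_{l\ge j}H_l$ if $m\ge m(j)$.

The remaining parameters are numbers $\eta_1\ge\eta_2\ge\dots>0$ and integers $0=n_0<n_1<\cdots$. For $i\le5$, set $\nu(i,j):=n_l$, where $l$ is the largest index in $\{1,\dots,j\}$ with $i(l)=i$, and $l=0$ if there is none. Define

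$$B_i:=\Big(D_i\oplus\bigoplus_jG_{\nu(i,j)}\Big)\otimes\mathrm{Id},\qquad i=0,\dots,5,\tag{11a}$$

$$B_{6+s}:=\Big(0\oplus\bigoplus_j(\mathrm{Id}-Q_s)\Big)\otimes\mathrm{Id},\qquad s=0,1,\tag{11b}$$

$$B_{8+s}:=\bigoplus_j\ \mathrm{Id}_{H_j}\otimes(\mathrm{Id}-\Pi_s^{\eta_j}),\qquad s=0,\dots,3.\tag{11c}$$

Note that $B_6,\dots,B_{11}$ are orthogonal projections. The initial guess is

$$x_0:=\Big(u_1\oplus\bigoplus_j2^{-j}\delta_0\Big)\otimes b,$$

where $\delta_0$ is regarded as a constant function. By (8), $\|x_k\|^2\le\|x_0\|^2=4/3<2$ for all $k$.

**Choice of $\eta_j$ and $c_m$.** Start with $M_0:=1$ and $\eta_0:=1$. Suppose that $M_l,\eta_l$ have been chosen for $l<j$. Concatenating the zero products of lemma 4.2 for $\eta_1,\dots,\eta_{j-1}$ gives a word in the indices $8,\dots,11$, empty if $j=1$. Performing the steps of this word annihilates $H_l\otimes\mathbb R^4$ for every $l<j$.

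Append the index $i(j)$ and call the resulting word $w_j$. Let $L_j$ be its length, and let $q_j>0$ be the probability that $(I_0,\dots,I_{L_j-1})=w_j$. Choose, in this order, an integer $M_j$, an integer $T_j\ge L_j$ and the number $\eta_j$ so that

$$M_j-M_{j-1}\ge\frac{2L_j}{q_j\varepsilon_j^3},\qquad\mathbb P(\tau_{M_j}>T_j)\le\varepsilon_j,\qquad\eta_j=\min\Big\{\eta_{j-1},\frac{\varepsilon_j}{2T_j}\Big\}.\tag{12}$$

Once this has been done for all $j$, put

$$\beta_j:=2^{-j-T_j-1}\inf\big\{\|\mu\,\phi(\mu)\|_{L^2(0,1)}:\ \phi\text{ a polynomial},\ \deg\phi\le T_j,\ \phi(0)=1\big\}.$$

The infimum is the distance from zero to a closed set not containing zero in a finite dimensional normed space. Hence $\beta_j>0$. Choose the nonincreasing weights $c_m$ so that

$$2c_{m(j)-1}/\beta_j\le\varepsilon_j/T_j\qquad\text{for all }j\ge1.\tag{13}$$

This places finitely many positive upper bounds on each $c_m$. None of these choices involves $(n_j)$, which will be fixed in lemma 4.4.

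### 4.3. Analysis of the iteration

If $h$ lies in the unit ball of $V_{m(j)}\oplus V_{m(j)+1}$, then $\|B_i\hat h\|\le\eta_j$ for $i\ge6$. Hence, by (12),

$$|\langle x_{k+1}-x_k,\hat h\rangle|\le2\eta_j\le\varepsilon_j/T_j\qquad\text{whenever }I_k\ge6.\tag{14}$$

The next lemma controls the auxiliary components, whatever the stepsizes are.

**Lemma 4.3.** *Let $0=n_0<n_1<\cdots$ be arbitrary, and let $x_k^{(j)}$ be the component of $x_k$ in $Z_j\otimes\mathbb R^4$. For all $j\ge1$ and $n\ge0$:*

*(a) $(G_n\otimes\mathrm{Id})x_k^{(j)}=0$ if $k<\tau_n$;*

*(b) $\|(G_n\otimes\mathrm{Id})x_k^{(j)}\|\ge\beta_j$ if $\tau_n\le k\le T_j$.*

**Proof.** The subspace $Z_j\otimes\mathbb R^4$ reduces every $B_i$. We show by induction that $x_k^{(j)}=z_k\otimes b_k$, where

- $z_k$ is a polynomial in $\mu$ of degree at most $k$, whose values are supported in $\{0,\dots,F_k\}$;
- the entries $0,\dots,F_k$ of $z_k(0)$ are at least $2^{-j-k}$;
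- $\|b_k-b\|\le k\eta_j$.

This holds for $k=0$. There are three types of step.

If $I_k\le5$, the step applies $\mathrm{Id}-\lambda_kG_{\nu(I_k,j)}$ to $z_k$. It raises the degree by at most one, does not enlarge the support, and leaves $z_k(0)$ unchanged.

If $I_k=6+s$ with $s\le1$, the step applies $Q_s$ to $z_k$. The new support lies in $\{0,\dots,F_{k+1}\}$. At $\mu=0$, each entry in this range is at least half of an old entry in $\{0,\dots,F_k\}$.

If $I_k=8+s$, the step applies $\Pi=\Pi_s^{\eta_j}$ to $b_k$, and $\|\Pi b_k-b\|\le\|b_k-b\|+\eta_j$. This completes the induction.

If $k<\tau_n$, then $F_k<n$, which gives (a). If $\tau_n\le k\le T_j$, the $n$th entry of $z_k$ is a polynomial of degree at most $T_j$ whose value at zero is at least $2^{-j-T_j}$. Also $\|b_k\|\ge1-T_j\eta_j\ge1/2$. Assertion (b) now follows from the definition of $\beta_j$. □

We next choose the times at which one operator hands over to the next.

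**Lemma 4.4.** *There are integers $n_j\in[M_{j-1},M_j)$, $j\ge1$, such that the times $\sigma_j:=\tau_{n_j}$ satisfy*

$$\mathbb P\big(|\langle x_{\sigma_j},\hat h_j\rangle|>2\varepsilon_j\big)\le\varepsilon_j\qquad\text{for all }j\ge1.$$

**Proof.** Suppose that $n_1,\dots,n_{j-1}$ have been chosen. Set provisionally $n_l:=M_l$ for all $l\ge j$, and consider the resulting iteration. Call a time $k$ *bad* if $k<\tau_{M_j}$ and $|\langle x_k,\hat h_j\rangle|>2\varepsilon_j$. This event depends only on $I_0,\dots,I_{k-1}$.

*Step 1. If $k$ is bad and $(I_k,\dots,I_{k+L_j-1})=w_j$, then $\|x_k\|^2-\|x_{k+L_j}\|^2\ge\varepsilon_j^2$.*

Let $x:=x_{k+L_j-1}$ be the iterate before the last step of the word, and let $B:=B_{i(j)}$. By (14) and $L_j\le T_j$,

$$\|(P_j\otimes\mathrm{Id})x\|\ge|\langle x,\hat h_j\rangle|>\varepsilon_j .$$

By the choice of $w_j$, the vector $x$ has no component in $H_l\otimes\mathbb R^4$ for $l<j$. This removes from $Bx$ the blocks $Z_l$ with $l<j$, and the terms of $D_{i(j)}$ with $m\le m(j)-2$.

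For $l\ge j$ we have $\nu(i(j),l)\ge n_j=M_j$. The word contains neither 6 nor 7, so $k+L_j-1<\tau_{M_j}$. By lemma 4.3(a), the blocks $Z_l$ with $l\ge j$ contribute nothing either. Therefore

$$Bx=\sum_{m\ge m(j),\ m\equiv m(j)\ (\mathrm{mod}\ 2)}c_m\,(P_{m,\alpha(j)}\otimes\mathrm{Id})x .$$

The terms are orthogonal and the weights are nonincreasing. Consequently,

$$\langle Bx,x\rangle\ge c_{m(j)}\varepsilon_j^2,\qquad\|Bx\|^2\le c_{m(j)}\langle Bx,x\rangle .$$

The stepsize at $x$ is thus at least $1/c_{m(j)}$, and (8) proves the claim.

*Step 2. Choice of $n_j$.*

By step 1, independence and the monotonicity of $\|x_k\|$,

$$q_j\varepsilon_j^2\,\mathbb P(k\text{ is bad})\le\mathbb E\big[\|x_k\|^2-\|x_{k+L_j}\|^2\big].$$

The right-hand sides sum over $k$ to at most $2L_j$. By (12), the expected number of bad times is at most $\varepsilon_j(M_j-M_{j-1})$. The times $\tau_n$ with $M_{j-1}\le n<M_j$ are distinct and smaller than $\tau_{M_j}$. So for some such $n$,

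$$\mathbb P\big(|\langle x_{\tau_n},\hat h_j\rangle|>2\varepsilon_j\big)\le\varepsilon_j .\tag{15}$$

Take this $n$ as the final value of $n_j$.

*Step 3. Replacing the provisional values preserves (15).*

The parameters $n_l$ with $l\ge j$ enter (11) only through the blocks $G_{n_l}$. As long as all these parameters are at least $n$, lemma 4.3(a) shows that these blocks contribute nothing at times $k<\tau_n$. By induction on $k$, the iterates $x_0,\dots,x_{\tau_n}$ are the same for all such choices. Both the provisional and the final values are at least $n$, so (15) holds for the final system. □

**Theorem 4.5 (Counterexample).** *Let $N=12$ and $\theta_k=1$, let $(p_i)$ be as in (A6), and let $\varepsilon\in(0,1)$. There are a separable Hilbert space $X=Y$, bounded linear operators $A_0,\dots,A_{11}$ with nonclosed ranges, and $x_0\in X$, with the following properties. The system $A_ix=0$ has the unique solution $x^\dagger=0$, and the untruncated sPLWK iterates satisfy*

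$$\mathbb P\big(\|x_k-x^\dagger\|\ge\tfrac12\ \text{ for all }k\big)\ge1-\varepsilon .$$

*In particular, (A1), (A2), (A3) and (A6) hold, but $\mathbb E[\|x_k-x^\dagger\|^2]\ge(1-\varepsilon)/4$ for every $k$.*

**Proof.** Take the system (11), with $(n_j)$ from lemma 4.4, and put $\sigma_0:=0$. By (12) and lemma 4.4, with probability at least $1-2\sum_j\varepsilon_j\ge1-\varepsilon$ we have

$$\sigma_j\le T_j\quad\text{and}\quad|\langle x_{\sigma_j},\hat h_j\rangle|\le2\varepsilon_j\qquad\text{for all }j\ge1.\tag{16}$$

Fix such a realization.

*Step 1. For $\sigma_{j-1}\le k<\sigma_j$ we have $|\langle x_{k+1}-x_k,\hat f_j\rangle|\le\varepsilon_j/T_j$.*

If $I_k\ge6$, this is (14). If $I_k=i(j)$, the left-hand side vanishes by (10).

In the remaining case, $i:=I_k\le5$ and $i\ne i(j)$. Then $\nu(i,j)\le n_{j-1}$, so $\tau_{\nu(i,j)}\le k\le T_j$. Lemma 4.3(b) gives $\|B_ix_k\|\ge\beta_j$, and (7) gives $\lambda_k\le\|x_k\|/\beta_j$. By (10) and (13),

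$$|\langle x_{k+1}-x_k,\hat f_j\rangle|=\lambda_k|\langle x_k,B_i\hat f_j\rangle|\le\frac{\|x_k\|^2c_{m(j)-1}}{\beta_j}\le\frac{\varepsilon_j}{T_j}.$$

*Step 2. The iterates stay away from zero.*

Using $g_j=f_j+h_j$, (16) and step 1, we obtain

$$\langle x_{\sigma_j},\hat g_j\rangle\ge\langle x_{\sigma_{j-1}},\hat f_j\rangle-3\varepsilon_j\ge\langle x_{\sigma_{j-1}},\hat g_{j-1}\rangle-2\|f_j-g_{j-1}\|-3\varepsilon_j .$$

Since $\langle x_0,\hat g_0\rangle=1$, summation and (9) yield

$$\|x_{\sigma_j}\|\ge\langle x_{\sigma_j},\hat g_j\rangle\ge1-\varepsilon/2\ge\tfrac12\qquad\text{for all }j .$$

As $\sigma_j\to\infty$ and $\|x_k\|$ is nonincreasing, $\|x_k\|\ge1/2$ for all $k$.

*Step 3. Uniqueness and ill-posedness.*

A solution is fixed by $\mathrm{Id}-B_8,\dots,\mathrm{Id}-B_{11}$. For each $j$, some product of these maps annihilates the component in $H_j\otimes\mathbb R^4$. Hence zero is the only solution.

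Finally, add to $X$ an orthogonal summand $\ell^2$ in which $x_0$ has component zero, and let every $A_i$ act on it as $\operatorname{diag}(1,\frac12,\frac13,\dots)$. The iterates and the solution set are unchanged. Each $A_i$ now has nonclosed range and is not bounded below, so (A2) holds. □

## 5. Conclusions

Under the assumptions of [13, theorem 3.6], the sPLWK iterates converge weakly to $x^\dagger$ almost surely (theorem 3.2(a)). They need not converge in mean square (theorem 4.5). Under the growth condition (5), almost sure and mean square convergence follow from the single inequality (6). This covers operators with closed range and, after truncation of the stepsizes, all bounded operators (corollary 3.3).

We have not treated noisy data. The proof of the semi-convergence result [13, theorem 4.4] invokes (2), so it too needs revision when the ranges are not closed. We do not claim that twelve is the smallest number of equations for which (2) can fail.

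## References

[1] Gu R and Jin Q 2026 On a posteriori stopping rules of adaptive stochastic heavy ball method for ill-posed problems (arXiv:2605.13144)

[2] Hanke M, Neubauer A and Scherzer O 1995 A convergence analysis of the Landweber iteration for nonlinear ill-posed problems *Numer. Math.* **72** 21–37

[3] Hundal H S 2004 An alternating projection that does not converge in norm *Nonlinear Anal.* **57** 35–61

[4] Jin Q, Lu X and Zhang L 2023 Stochastic mirror descent method for linear ill-posed problems in Banach spaces *Inverse Problems* **39** 065010 (numbering as in arXiv:2207.06584)

[5] Jones L K 1987 On a conjecture of Huber concerning the convergence of projection pursuit regression *Ann. Statist.* **15** 880–2

[6] Kaczmarz S 1937 Angenäherte Auflösung von Systemen linearer Gleichungen *Bull. Int. Acad. Polon. Sci. Lett.* A **35** 355–7

[7] Kopecká E and Müller V 2014 A product of three projections *Studia Math.* **223** 175–86

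[8] Kopecká E and Paszkiewicz A 2017 Strange products of projections *Israel J. Math.* **219** 271–86 (numbering as in arXiv:1508.05029)

[9] Leitão A and Svaiter B F 2016 On projective Landweber–Kaczmarz methods for solving systems of nonlinear ill-posed equations *Inverse Problems* **32** 025004

[10] Melo Í D L, da Cruz Neto J X and de Brito J M M 2022 Strong convergence of alternating projections *J. Optim. Theory Appl.* **194** 306–24

[11] Pancharatnam S 1956 Generalized theory of interference, and its applications *Proc. Indian Acad. Sci.* A **44** 247–62

[12] Paszkiewicz A 2012 The Amemiya–Ando conjecture falls (arXiv:1203.3354)

[13] Rabelo J C, Saporito Y F and Leitão A 2022 On stochastic Kaczmarz type methods for solving large scale systems of ill-posed equations *Inverse Problems* **38** 025003

[14] Strohmer T and Vershynin R 2009 A randomized Kaczmarz algorithm with exponential convergence *J. Fourier Anal. Appl.* **15** 262–78

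[15] Sakai M 1995 Strong convergence of infinite products of orthogonal projections in Hilbert space *Appl. Anal.* **59** 109–20
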